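# The Universality of Near-Shortest and K-Shortest Simple Paths in Directed Graphs

Claude

*Autonomous unpublished manuscript*

We show that the simple (loopless) *s-t* paths of a directed graph can simulate a backtracking search. For any CNF formula with ordered variables, we build a graph of linear size whose simple *s-t* paths correspond, with known multiplicities, to the nodes of the formula's search tree. Consequently, every binary minimization problem with nonnegative integer costs whose partial solutions can be completed optimally in polynomial time reduces to the *K*-shortest simple paths problem (KSPR). Solutions become paths whose lengths equal their costs, and at every threshold the paths outnumber the solutions by only a polynomial factor.

Four results follow for directed graphs on $n$ vertices. Deciding whether $K$ simple *s-t* paths exist, with $K$ in unary, is P-complete, so KSPR is not in NC unless P = NC. Finding the length of the $K$th path in $K^\alpha n^{O(1)}$ time, for some $\alpha<1$, would give an exponential speedup for the satisfiability of general circuits. Unconditionally, some graphs with $K=2^{\Omega(\sqrt n)}$ simple paths require decision diagrams of size $\Omega(K/n)$. Finally, listing the paths in sorted order is at least as hard, in time and space, as sorting the values of an arbitrary circuit.

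**Keywords:** K-shortest paths; near-shortest paths; K-best enumeration; P-completeness

## 1. INTRODUCTION

Let $G=(V,E)$ be a directed graph with nonnegative integer edge lengths, source $s$ and sink $t$, and let $n=|V|$ and $m=|E|$. Following Carlyle and Wood [5], we write KSPR for the problem of listing the $K$ shortest simple *s-t* paths, and NSPR for the problem of listing those within a factor $1+\epsilon$ of the shortest. We let $\kappa(L)$ denote the number of simple *s-t* paths of length at most $L$.

When loops are allowed, these problems have much structure to exploit. Byers and Waterman [4] need only one set of distance labels, Eppstein [7] finds $K$ paths implicitly in $O(m+n\log n+K)$ time, and Ruppert [18] finds them in polylogarithmic parallel time. With unit lengths, repeated squaring of matrices gives the length of the $K$th path in time polynomial in $n$ and $\log K$.

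The algorithms for simple paths are of a different kind. Yen's algorithm [23] is an instance of Lawler's general method for the $K$ best solutions of an optimization problem [14]; see [8] for a survey. Carlyle and Wood solve NSPR by backtracking, and solve KSPR by a binary search on $L$ in which $\kappa(L)$ is evaluated by enumeration. They need only $O(m)$ space. Their method, too, uses little beyond the fact that a partial path can be completed optimally.

It is natural to ask whether a method that used more about paths could (*i*) run in polylogarithmic parallel time or work space, (*ii*) evaluate $\kappa(L)$ much faster than by enumeration, (*iii*) shrink the search by merging equivalent subproblems, or (*iv*) produce the paths in sorted order without a large memory. Rizzi, Sacomoto and Sagot [17] also note the contrast between sorted output and small memory.

This article addresses all four questions with one theorem. Simple paths in directed graphs reproduce the search tree of any CNF formula (Theorem 1), and hence the solutions and costs of any problem to which Lawler's method applies (Theorem 2). The answer to (*i*) is then negative unless every problem in P has such an algorithm (Theorem 3). Saving a fixed power of $K$ in (*ii*) would do the same for every such $K$-best problem, and would speed up circuit satisfiability exponentially (Theorem 4). For (*iii*), decision diagrams can save at most a polynomial factor in the worst case, with no assumption (Theorem 5). For (*iv*) we obtain a reduction: the obvious time-space tradeoff has optimal exponents unless the values of every circuit can be sorted more efficiently than those of a black box (Theorem 6).

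The classical hardness results do not reach these questions. Counting simple paths is #P-complete [20], and finding the $K$th shortest is NP-hard when $K$ is written in binary [10]. Neither fact excludes a running time of $\sqrt K\,n^{O(1)}$, or says anything about polynomially bounded $K$. The equivalence of the case $K=2$ with all-pairs shortest paths [21] concerns the dependence on $n$. Counting the nodes of a search tree described by a circuit is known to be complete for the class TotP [2], but our instances are just graphs.

Our starting point is the switch that Fortune, Hopcroft and Wyllie [9] used to prove the directed two-disjoint-paths problem NP-complete. (For a recent, different use of intersections to force consistent choices, see [1].) A stack of their switches has exponentially many simple paths, because the switches can be set independently. The new step is to make one choice control arbitrarily many edges while creating only linearly many extra paths. Constraints can then be tested as soon as their variables are chosen, and all paths can be counted exactly.

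Section 2 develops this construction, and Section 3 uses it to simulate backtracking. Section 4 treats $K$-best problems. Section 5 derives the four consequences, and Section 6 gives conclusions.

## 2. FORCING A SIMPLE PATH TO CHOOSE

A *network* is a directed graph with a source that no edge enters and a different vertex, the sink, that no edge leaves. A "path of a network" always means a simple path from source to sink. Each edge carries a *label* from a commutative polynomial ring, and the label is 1 unless stated otherwise. For a network $H$, define

$$\Phi(H)=\sum_{P}\ \prod_{e\in P}\text{label}(e),$$

where $P$ ranges over the paths of $H$. Deleting an edge has the same effect on $\Phi$ as giving it the label 0. If two networks are joined *in series*, by identifying the sink of the first with the source of the second, their polynomials multiply.

Given edge sets $E_0$ and $E_1$ of $H$, we want a network whose polynomial is $\Phi(H-E_0)+\Phi(H-E_1)$ plus a small constant. We reach this in three constructions, denoted A, B and C. Throughout this section, $H$ has source $s$ and sink $t$, and $i$ ranges over $\{0,1\}$. To *subdivide* an edge $(g,h)$ by $x,y$ is to replace it with $(g,x),(x,y),(y,h)$, where $x$ and $y$ are new and $(g,x)$ inherits the label.

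### 2.1. Construction A: One Edge

This construction is a compact form of the switch in [9]. Let $e_0=(g_0,h_0)$ and $e_1=(g_1,h_1)$ be distinct edges of $H$. Subdivide $e_i$ by $x_i,y_i$. Add a new source $s^+$, a new sink $t^+$, vertices $z_0$ and $z_1$, and the edges

$$(s^+,z_i),\quad (z_i,t^+),\quad (z_i,x_i),\quad (y_i,z_{1-i}),\quad (x_i,s),\quad (t,y_i). \tag{1}$$

Call the result $A(H;e_0,e_1)$. Table 1 gives the neighbors of the new vertices.

TABLE 1. The new vertices in Construction A.

| Vertex | Predecessors | Successors |
|---|---|---|
| $s^+$ | none | $z_0,\ z_1$ |
| $z_i$ | $s^+,\ y_{1-i}$ | $x_i,\ t^+$ |
| $x_i$ | $z_i,\ g_i$ | $y_i,\ s$ |
| $y_i$ | $x_i,\ t$ | $z_{1-i},\ h_i$ |
| $t^+$ | $z_0,\ z_1$ | none |

**Lemma 1.** $\Phi(A(H;e_0,e_1))=4+\Phi(H-e_0)+\Phi(H-e_1)$.

**Proof.** Consider a path that begins with $s^+,z_i$. One such path goes directly to $t^+$. Any other continues to $x_i$, and must therefore reach $t^+$ from $z_{1-i}$. Its predecessor of $z_{1-i}$ is not $s^+$, so it is $y_i$. The path thus has the form

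$$s^+,\ z_i,\ x_i,\ \ldots,\ y_i,\ z_{1-i},\ t^+. \tag{2}$$

Exactly one path of this form uses the edge $(x_i,y_i)$. In every other, $x_i$ is followed by $s$ and $y_i$ is preceded by $t$.

The part between $x_i$ and $y_i$ is then a simple *s-t* path $Q$ that avoids the six vertices named in (2). It uses no edge entering $s$ or leaving $t$. Removing those vertices and edges leaves precisely $H-e_i$, with $e_{1-i}$ subdivided. Conversely, every path $Q$ of that network completes (2) to a simple path with the same product of labels.

Hence the paths beginning with $s^+,z_i$ contribute $2+\Phi(H-e_i)$. ∎

### 2.2. Construction B: Two Edges

Let $e_0,e_0',e_1,e_1'$ be four distinct edges of $H$. Subdivide $e_i$ by $x_i,y_i$, and subdivide $e_i'$ by $x_i',y_i'$. Add $s^+,t^+,z_0,z_1$ and the first four edges in (1). In place of the last two, add

$$\mu_i=(x_i,x_i'),\qquad (x_i',s),\qquad (t,y_i'),\qquad \nu_i=(y_i',y_i).$$

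Call this network $M$. We call $p_i=(s^+,z_i)$ a *key edge*, and give it an arbitrary label $\lambda_i$.

The network $M$ does not yet behave correctly. A path that has chosen side $i$ can later use $\mu_{1-i}$ or $\nu_{1-i}$ to jump between $e_{1-i}$ and $e_{1-i}'$. We prevent this by letting two outer switches delete those edges:

$$B=A\bigl(A(M;\mu_0,\mu_1);\ \nu_0,\nu_1\bigr).$$

The three choices need not agree, but a path on which they disagree cannot reach $H$.

**Lemma 2.** $\displaystyle \Phi(B)=12+\sum_i\lambda_i\bigl(9+\Phi(H-e_i-e_i')\bigr)$.

**Proof.** For $a,b\in\{0,1\}$, let $M_{ab}=M-\mu_{1-a}-\nu_{1-b}$. Applying Lemma 1 to the outer switch and then to the inner one gives

$$\Phi(B)=4+\sum_b\Bigl(4+\sum_a\Phi(M_{ab})\Bigr)=12+\sum_{a,b}\Phi(M_{ab}). \tag{3}$$

Consider the paths of $M_{ab}$ that begin with $p_i$. As in Lemma 1, one goes directly to $t^+$, all others have the form (2), and one of these uses $(x_i,y_i)$. Any further path leaves $x_i$ by $\mu_i$ and enters $y_i$ by $\nu_i$. This requires $a=b=i$.

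Suppose that $a=b=i$. Exactly one of the further paths uses $(x_i',y_i')$. In the rest, $x_i'$ is followed by $s$ and $y_i'$ is preceded by $t$. The part from $s$ to $t$ avoids $s^+,t^+,z_0,z_1,x_i,y_i,x_i',y_i'$, and uses no edge entering $s$ or leaving $t$. Because $\mu_{1-i}$ and $\nu_{1-i}$ are absent, removing those vertices and edges leaves precisely $H-e_i-e_i'$, with two edges subdivided. Every path of that network occurs exactly once in this way.

Thus $\Phi(M_{ab})=2\lambda_0+2\lambda_1$ for $a\ne b$, while

$$\Phi(M_{ii})=2\lambda_0+2\lambda_1+\lambda_i\bigl(1+\Phi(H-e_i-e_i')\bigr).$$

Substitution in (3) proves the lemma. ∎

### 2.3. Construction C: Any Number of Edges

Construction B deletes two edges. We can spend one deletion on an edge of $H$, and the other on a key edge of the next copy of Construction B. This forces the next copy to repeat the choice.

**Lemma 3.** *Let $E_0$ and $E_1$ be disjoint sets, each consisting of $q\ge2$ edges of $H$. By subdividing these edges and adding $O(q)$ vertices and edges, one obtains a network $C$ with two key edges such that, for every labeling of $H$ and all key labels $\lambda_0,\lambda_1$,*

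$$\Phi(C)=12+\sum_i\lambda_i\bigl(21q-33+\Phi(H-E_i)\bigr).$$

*In particular, when $\lambda_0=\lambda_1=1$,*

$$\Phi(C)=42q-54+\Phi(H-E_0)+\Phi(H-E_1). \tag{4}$$

**Proof.** The case $q=2$ is Lemma 2. For $q>2$, choose $e_i\in E_i$, and let $C'$ be the network built for the sets $E_i\setminus\{e_i\}$. Give its key edges $p_0',p_1'$ the label 1. The edges $e_0$ and $e_1$ are still edges of $C'$.

Obtain $C$ by applying Construction B to $C'$, with the pair $e_i,\ p_{1-i}'$ on side $i$. The key edges of $C$ are those of this last application. Setting the labels of $e_i$ and $p_{1-i}'$ to 0 in the induction hypothesis gives

$$\Phi(C'-e_i-p_{1-i}')=12+21(q-1)-33+\Phi(H-E_i).$$

The result follows from Lemma 2, since $9+12+21(q-1)-33=21q-33$. ∎

## 3. SIMULATING A BACKTRACKING SEARCH

### 3.1. The Simulation

Let $\varphi$ be a CNF formula with variables $v_1,\ldots,v_N$ and nonempty clauses. Let $|\varphi|$ be $N$ plus the number of occurrences of literals. For $0\le j\le N$, let $T_j$ be the set of assignments to $v_1,\ldots,v_j$ that satisfy every clause involving only those variables. The sets $T_j$ are the levels of the backtracking tree: $T_0$ contains the empty assignment, and $T_N$ contains the satisfying assignments.

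Give each variable $v_j$ an integer weight $w_j\ge0$. For a partial assignment $a$, let $w(a)$ be the total weight of the variables that $a$ sets to 1.

**Theorem 1.** *From $\varphi$ and its weights one can construct, in logarithmic space, a network $G$ with $\Theta(|\varphi|)$ vertices and edges, distinguished edges $e^*,\rho_1,\ldots,\rho_N$, and positive integers $u_1,\ldots,u_N$ with sum $U=O(|\varphi|)$. Edge $\rho_j$ has length $w_j$, and all other edges have length 0. The simple s-t paths of $G$ are exactly the following:*

*(a) for each $a\in T_N$, one path that uses $e^*$; and*

*(b) for each $j=1,\ldots,N$ and each $a\in T_{j-1}$, exactly $u_j$ paths that avoid $e^*$.*

*A path associated with $a$ contains $\rho_k$ if and only if $a$ sets $v_k$ to 1. Its length is therefore $w(a)$.*

**Proof.** We use $v_j$, $\bar v_j$, $R_j$ and $Z$ as independent indeterminates. To *substitute* a truth value $b$ for $v_j$ is to put $v_j=b$ and $\bar v_j=1-b$. Two small acyclic networks are needed.

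The *recorder* for $v_j$ has an edge labeled $\bar v_j$ from source to sink. It also has a two-edge route from source to sink, with labels $v_j$ and $R_j$. The edge labeled $R_j$ is $\rho_j$. Substituting $b$ for $v_j$ turns the recorder's polynomial into $R_j^{\,b}$.

The *tester* for a clause $\ell_1\vee\cdots\vee\ell_k$ has vertices $1,\ldots,k$ and a sink, with vertex 1 as its source. From vertex $h$, an edge labeled $\ell_h$ leads to the sink. If $h<k$, an edge labeled with the complementary literal leads to $h+1$. Under a truth assignment, only the path that exits at the first true literal has a nonzero product. The polynomial therefore becomes 1 if the clause is satisfied, and 0 otherwise.

We build networks $H_{N+1},H_N,\ldots,H_1$ in that order. Let $H_{N+1}$ be the single edge $e^*$, labeled $Z$. Given $H_{j+1}$, proceed as follows:

1. Join in series the recorder for $v_j$, the testers for all clauses whose last variable is $v_j$, and $H_{j+1}$.
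2. In the resulting network, let $E_0$ be the set of edges labeled $v_j$, and let $E_1$ be the set labeled $\bar v_j$. Change these labels to 1.
3. Pad both sets to the size $q_j=\max\{2,|E_0|,|E_1|\}$ with isolated edges on new vertices.
4. Apply Construction C with key labels 1, and call the result $H_j$. Put $u_j=42q_j-54$.

Let $G=H_1$.

The only literals that remain as labels in $H_j$ belong to $v_1,\ldots,v_{j-1}$. For $a\in T_{j-1}$, let $\Phi_j(a)$ be the result of substituting $a$ in $\Phi(H_j)$. Relabeling as in Step 2 and then deleting $E_b$ amounts to substituting $b$ for $v_j$. After this substitution, the testers added in Step 1 have product 1 if the extended assignment $ab$ lies in $T_j$, and product 0 otherwise. Equation (4) therefore gives

$$\Phi_j(a)=u_j+\sum_{b:\ ab\in T_j}R_j^{\,b}\,\Phi_{j+1}(ab),\qquad \Phi_{N+1}=Z.$$

Write $R^a$ for the product of those $R_k$ for which $a$ sets $v_k$ to 1. Expanding the recurrence yields

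$$\Phi(G)=\sum_{j=1}^{N}u_j\sum_{a\in T_{j-1}}R^a\ +\ Z\sum_{a\in T_N}R^a. \tag{5}$$

In $G$, the label $R_k$ appears only on $\rho_k$, the label $Z$ appears only on $e^*$, and all other labels are 1. Each path thus contributes one monomial, which lists its distinguished edges. Comparing coefficients in (5) gives the stated correspondence.

If $v_j$ occurs $o_j$ times in $\varphi$, then $q_j\le o_j+2$. This gives the bounds on $U$ and on the size of $G$. The graph consists of recorders, testers and a sequence of constant-size copies of Construction B. No edge produced by a subdivision is subdivided again, and the copy that subdivides a given edge is found by counting occurrences of a literal. The edges can therefore be written out using a constant number of counters. ∎

The paths of type (b) cannot be eliminated unless P = NP, since a reachability test would then decide satisfiability.

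### 3.2. Extensions

We may assume that each vertex of $G$ meets at most three edges. Replace each vertex by an edge, with a binary tree that collects the incoming edges at its tail and another that distributes the outgoing edges from its head. Give the new edges length 0. This preserves the simple paths and their lengths, keeps the size linear, and leaves $s$ and $t$ with degree 1. We assume it has been done. A path that repeats a vertex must then repeat an edge, so our results also cover the variant in [5] that forbids only repeated edges.

We apply Theorem 1 to Boolean circuits, with gates of fan-in at most two, through Tseitin's encoding [19]. Each gate receives a variable, placed after the variables of its arguments, and $O(1)$ clauses that force it to take the gate's value. These clauses extend each assignment of the earlier variables in exactly one way. Gates therefore deepen the search tree without widening it. By adding identity gates, we may assume that the outputs of a circuit are distinct gates and come last. The size of a circuit includes its inputs and outputs.

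Theorem 1 has no analogue for undirected or acyclic graphs unless P = NP. In those graphs, one can decide in polynomial time whether a given edge lies on a simple *s-t* path.

## 4. SOLVING K-BEST PROBLEMS WITH SIMPLE PATHS

Consider a nonempty set $F\subseteq\{0,1\}^r$ of feasible solutions with nonnegative integer costs $f(x)$. The cost need not be linear. Let $\sigma(L)$ be the number of solutions of cost at most $L$. For a string $y$ of at most $r$ bits, define

$$f^*(y)=\min\{f(x): x\in F,\ x\text{ begins with }y\},$$

and call $y$ *extendable* if this set is nonempty. A *prefix circuit* for the problem takes $y$, reports whether it is extendable and, if so, returns $f^*(y)$ in binary.

This is the subroutine required by Lawler's method and by the backtracking method of Carlyle and Wood. Prefix circuits can be built in polynomial time for spanning trees, perfect matchings, *s-t* cuts and matroid intersections, among many others. They can also be built for simple paths, written as padded lists of vertices. The next theorem shows that simple paths are complete for this class of problems.

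**Theorem 2.** *From a prefix circuit $D$ one can construct, in polynomial time, a directed graph $G$ with $O(r|D|)$ edges and nonnegative integer lengths, an edge $e^*$, and an integer $W=O(r|D|)$ with the following properties.*

*(a) The simple s-t paths through $e^*$ correspond one-to-one to the solutions $x\in F$. The path for $x$ has length $f(x)$, and $x$ can be read from its edges.*

*(b) For every $L$, $\ \sigma(L)\le\kappa(L)\le W\sigma(L)$.*

**Proof.** We form a formula in $r$ stages. Stage $j$ begins with the variable $x_j$. It continues with the gates of a circuit that computes, from $x_1,\ldots,x_j$, a bit stating whether this prefix is extendable, and the binary digits of

$$\Delta_j=f^*(x_1\cdots x_j)-f^*(x_1\cdots x_{j-1}).$$

When the prefix is extendable, $\Delta_j\ge0$. Otherwise the digits may be arbitrary. Two copies of $D$ and a subtractor suffice, so the stage has size $O(|D|)$. Add a unit clause requiring the prefix to be extendable.

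Give digit $k$ of each $\Delta_j$ the weight $2^k$, and give all other variables weight 0. Apply Theorem 1, and place before the source one new edge whose length is the optimal cost $f_{\min}$.

At the end of stage $j$, the assignments in the search tree correspond one-to-one to the extendable strings $y$ of length $j$. The differences telescope, so the assignment for $y$ has weight $f^*(y)-f_{\min}$. Taking $j=r$ proves (a), and with it the first inequality in (b).

Now let $v_h$ be any variable of stage $j$. Each $a\in T_{h-1}$ extends the assignment for an extendable string $y$ of length $j-1$. At most two members of $T_{h-1}$ arise from the same $y$, because $x_j$ determines the rest of the stage. Weights are nonnegative, so the $u_h$ paths associated with $a$ have length at least $f^*(y)$.

At most $\sigma(L)$ strings $y$ of length $j-1$ have $f^*(y)\le L$, because their optimal completions are distinct. Hence at most $2u_h\sigma(L)$ of the paths associated with $T_{h-1}$ have length at most $L$. Summing over $h$ and adding the paths through $e^*$ proves (b), with $W=1+2U$. ∎

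One graph serves for all thresholds at once. Its size is polynomial, and the factor $W$ is the same, whether $\sigma(L)$ is 1 or exponentially large.

## 5. COMPLEXITY RESULTS

In this section, "poly" denotes a polynomial in the encoding length of the input graph or circuit.

### 5.1. Parallel Time and Work Space

Theorem 1 is informative even when the search tree does not branch.

**Theorem 3.** *Deciding whether a directed graph has at least $K$ simple s-t paths, with $K$ in unary, is P-complete under logarithmic-space reductions. KSPR, and NSPR for each fixed $\epsilon>0$, are P-hard even on directed graphs with unit lengths, degrees at most 3, and only $O(n)$ simple s-t paths in total.*

**Proof.** Yen's algorithm places the decision problem in P. For hardness we use the P-complete problem of evaluating a circuit whose inputs are constants [13]. Encode the circuit as in Section 3.2, and add a unit clause requiring its output $v_N$ to be 1.

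Then $|T_j|=1$ for all $j<N$, and $|T_N|$ equals the output. By Theorem 1, $G$ has $U+1$ simple *s-t* paths if the output is 1, and $U$ otherwise. Take $K=U+1=O(n)$.

Now give every edge length 1, and let $n_0$ be the number of vertices of $G$. For KSPR, add a new *s-t* path with $n_0$ edges. The longest of the $K$ shortest paths has length less than $n_0$ exactly when the output is 1.

For NSPR, instead place a path with $\lceil n_0/\epsilon\rceil$ edges before the source. Every simple path is then near-shortest, and the number listed reveals the output. ∎

Thus neither problem can be solved in polylogarithmic time by a number of processors polynomial in the input and output sizes, unless P = NC. Under this assumption, Ruppert's theorem [18] does not extend to simple paths. Likewise, the $O(m)$ work space of [5] cannot be made polylogarithmic unless all of P can be decided in polylogarithmic space.

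### 5.2. Finding the Kth Path Without the Others

The binary search in [5] needs only the numbers $\kappa(L)$, so one might hope to locate the $K$th length in time sublinear in $K$. A *selection algorithm* returns that length, or $\infty$ if fewer than $K$ simple paths exist.

**Theorem 4.** *Fix $0<\alpha<1$.*

*(a) If directed graphs admit a selection algorithm with running time $K^\alpha\,\mathrm{poly}$, then the $K$th smallest cost of any problem given by a prefix circuit can be found in time $K^\alpha\,\mathrm{poly}$.*

*(b) If such an algorithm exists just for unit lengths and degrees at most 3, then the satisfiability of any Boolean circuit with $r$ inputs can be decided in time $2^{\alpha r}\,\mathrm{poly}$. The same conclusion holds if the simple s-t paths of such graphs can be counted in time $K^\alpha\,\mathrm{poly}$, where $K$ is their number.*

**Proof.** For (a), we may assume $K\le2^r$. Build the graph of Theorem 2. For a given $L$, binary search on the rank finds $\min\{\kappa(L),WK\}$ with $O(\log WK)$ calls to the selection algorithm, each with rank at most $WK$.

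If $\kappa(L)\ge WK$, then $\sigma(L)\ge K$. Otherwise we know $\kappa(L)$ exactly, and can find the corresponding count for $G-e^*$ in the same way. The difference of the two counts is $\sigma(L)$. In either case we have decided whether $\sigma(L)\ge K$. A binary search on $L$, with $O(|D|)$ iterations, proves (a).

For (b), encode the circuit with its $r$ inputs first, and require its output $v_N$ to be 1. Then $|T_j|=2^{\min\{j,r\}}$ for $j<N$. The number of paths avoiding $e^*$ is therefore the easily computed integer

$$J=\sum_{j=1}^N u_j\,2^{\min\{j-1,\,r\}}\ \le\ U2^r. \tag{6}$$

The total number of paths is $J$ plus the number of satisfying inputs, and is at most $(U+1)2^r$. This proves the statement about counting.

For selection, use unit lengths and add a new *s-t* path with $n_0$ edges, as in Theorem 3. The circuit is satisfiable exactly when the $(J+1)$st shortest path has length less than $n_0$. ∎

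The conclusion of (b) would refute the hypothesis that CNF satisfiability, with unbounded clause width, has no $2^{\alpha r}\,\mathrm{poly}$ algorithm for any $\alpha<1$ [6]. That hypothesis remains open after the recent subexponential algorithms for fixed clause width [16], and we need only its weaker form for general circuits. For a deterministic algorithm, the conclusion would also imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$, by a theorem of Williams [22]. Under the circuit hypothesis, then, the exponent of $K$ in [5] is optimal even when no path has to be printed.

### 5.3. Merging Equivalent Subproblems

A search can often be shortened by merging partial solutions that have the same completions. Knuth's decision diagrams for simple paths [12] are a well-known example. We show that the worst-case gain is only polynomial in $n$.

A *path diagram* for $G$ is an acyclic directed multigraph with a source and a sink, in which each arc is either blank or marked with an edge of $G$. Its source-sink paths are called *routes*. No mark may repeat on a route, and the sets of marks on routes must be exactly the edge sets of the simple *s-t* paths of $G$. Marks may occur in any order, and a path may have several routes. Zero-suppressed decision diagrams, under any ordering of the edges, are special cases. The tree of all prefixes of $K$ paths gives a diagram with at most $Kn$ arcs.

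The proof below combines Theorem 1 with a set due to Lindström [15] and an argument that is standard for monotone circuits [11].

**Theorem 5.** *There are arbitrarily large directed graphs, with degrees at most 3 and $K=2^{\Omega(\sqrt n)}$ simple s-t paths, for which every path diagram has $\Omega(K/n)$ arcs.*

**Proof.** Identify $\{0,1\}^r$ with the field of $2^r$ elements, and let

$$S=\{(\xi,\xi^3):\xi\in\{0,1\}^r\}\subseteq\{0,1\}^{2r}.$$

No four distinct members of $S$ sum to zero modulo 2. Otherwise we would have $\xi_1+\xi_2=\xi_3+\xi_4=\gamma\ne0$ and $\xi_1^3+\xi_2^3=\xi_3^3+\xi_4^3$. The identity $\xi_1^3+\xi_2^3=\gamma^3+\gamma\xi_1\xi_2$ then gives $\xi_1\xi_2=\xi_3\xi_4$. All four elements would be roots of $X^2+\gamma X+\xi_1\xi_2$, which is impossible.

Apply Theorem 1 to a circuit of size $O(r^2)$ that computes $\xi^3$, with its inputs first and no constraint on its outputs. Then $n=O(r^2)$, and (6) gives $2^r\le K=O(n2^r)$. It suffices to show that every path diagram has at least $2^{r-1}$ arcs.

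Take two copies of a diagram, omitting the arcs marked $e^*$. Reinsert each such arc once, directed from the first copy to the second. Use the source of the first copy and the sink of the second, and discard nodes that lie on no route. The new diagram has at most twice as many arcs, and represents exactly the paths through $e^*$. Erase all marks except the $2r$ edges $\rho_j$ that record $\xi$ and $\xi^3$. The incidence vectors of the routes now form the set $S$.

For a node $v$, let $I(v)$ and $O(v)$ be the sets of incidence vectors of paths from the source to $v$ and from $v$ to the sink, respectively. Any two such paths join into a route. Hence each $a\in I(v)$ and $b\in O(v)$ have disjoint supports, and $a+b\in S$. If $I(v)$ contained $a\ne a'$ and $O(v)$ contained $b\ne b'$, then

$$a+b,\quad a+b',\quad a'+b,\quad a'+b'$$

would be four distinct members of $S$ with sum zero. Thus $|I(v)|=1$ or $|O(v)|=1$.

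At the source $|I|=1$, and at the sink $|I|=2^r>1$. Every route therefore has an arc $(v,v')$ with $|I(v)|=1$ and $|I(v')|>1$. Then $|O(v')|=1$, so all routes through this arc have the same vector. The $2^r$ members of $S$ thus require $2^r$ different arcs, and the original diagram has at least $2^{r-1}$. ∎

### 5.4. Sorted Output in Small Space

The algorithm of Carlyle and Wood lists the $K$ shortest paths in no particular order of length. Sorted order can be obtained by running it repeatedly and retaining, on each run, the next $\lceil K^\beta\rceil$ paths by length, with ties broken lexicographically. For $0\le\beta\le1$, this takes time $K^{2-\beta}\,\mathrm{poly}$ and space $K^\beta\,\mathrm{poly}$. Any improvement in these exponents would have to apply far beyond paths.

**Theorem 6.** *Suppose the $K$ shortest simple paths of any directed graph with nonnegative integer lengths can be listed in nondecreasing order of length in time $K^\alpha\,\mathrm{poly}$ and space $K^\beta\,\mathrm{poly}$. Then, for any circuit $\Gamma$ that maps $r$ bits to a nonnegative integer, the pairs $(x,\Gamma(x))$ can be listed in nondecreasing order of $\Gamma(x)$ in time $2^{\alpha r}\,\mathrm{poly}$ and space $2^{\beta r}\,\mathrm{poly}$.*

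**Proof.** Encode $\Gamma$ with its inputs first and no constraint on its outputs. Give output digit $k$ the weight $2^k$, give the other variables weight 0, and apply Theorem 1. The graph has $K=J+2^r\le(U+1)2^r$ paths, where $J$ is given by (6).

List them all in sorted order, discarding those that avoid $e^*$ as they appear. Each remaining path records one input $x$ and has length $\Gamma(x)$, and each input occurs once. ∎

Borodin and Cook [3] prove that sorting $k$ arbitrary integers from $[1,k^2]$, held in read-only memory, requires a time-space product of $\Omega(k^2/\log k)$. A method that merely evaluates $\Gamma$ therefore needs $\alpha+\beta\ge2$.

That the same bound holds for methods that inspect the circuit is an unproved hypothesis. Under it, the tradeoff above has optimal exponents, and sorted output in $K\,\mathrm{poly}$ time cannot be achieved in $K^\beta\,\mathrm{poly}$ space for any $\beta<1$.

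## 6. CONCLUSIONS

We have shown that the simple paths of a directed graph can reproduce the backtracking tree of any CNF formula, and the ranked solutions of any problem with a prefix circuit, with only polynomial overhead. This explains why the algorithms for NSPR and KSPR resemble general-purpose search, while those for paths with loops do not.

For directed graphs, the main consequences are that (*i*) both problems are P-hard even when there are only $O(n)$ paths, (*ii*) selecting or counting paths with a power saving in $K$ would speed up circuit satisfiability exponentially, (*iii*) decision diagrams need $\Omega(K/n)$ arcs in the worst case, and (*iv*) sorted output is at least as hard as sorting the values of a circuit. These are worst-case results, and they leave room for improving the polynomial cost per path.

Our constructions depend on edge directions and do not preserve planarity. They leave open whether KSPR is in NC, or admits selection in time sublinear in $K$, for undirected or planar graphs. It would also be useful to base (*iv*) on a more standard hypothesis.
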